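# Isotropy, Lattice Arithmetic and Minimax Spatial Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of the marginal density of a weakly dependent stationary field $(Z_x, x\in\mathbb R^N)$ with values in $\mathbb R^d$, $d<N$, observed on a lattice of step $\delta$ in a cube of side $T$. The density has smoothness $r>1$, the paths have smoothness $s\le r+1$, and the bivariate distributions obey a bound of Castellana–Leadbetter type. We prove that the kernel estimator is minimax, so that the parametric rate requires Biau's step $\delta=\mathrm O(T^{-d/(2r)})$. On the cubic lattice this ceases to be true if the field is also invariant under rotations and $s>N/d$. An estimator built on rational rotations then reaches the parametric rate with a polynomially larger step, and we find the exact order of the minimax risk. The gain depends on the arithmetic of the lattice. For real-valued planar fields, with $s>2$ and $r$ large compared with $s$, it occurs for a dense set of lattices, including the square and hexagonal ones, and it disappears for almost every lattice.

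*Index Terms* — Density estimation, Spatial process, Isotropy, Sampling, Minimax risk, Coincidence site lattice.

*2020 Mathematics Subject Classification*: 62G07, 62M40, 62C20.

## 1 Introduction

Quantities such as temperature, elevation or ore grade vary continuously in space, but they are recorded on a grid. Whoever wants to estimate their distribution must decide how fine this grid should be. Two modelling assumptions are common: stationarity and isotropy. The second seems irrelevant to a one-point distribution, since rotations do nothing to a single point and only finitely many of them preserve the grid. We show that it can nevertheless change the rate of convergence.

Castellana and Leadbetter [7] discovered that a density can be estimated at the parametric rate from a continuously observed process. Bosq [6] and Blanke and Pumo [5] studied how densely one must sample to keep this rate. Biau [4] carried the theory to fields indexed by $\mathbb R^N$. For a density of smoothness $r$ on $\mathbb R^d$, he showed that the kernel estimator has quadratic error $\mathrm O(T^{-N})$ on a cubic grid of step $T^{-d/(2r)}$ in $[0,T]^N$, and that it needs such a step. His sampling theorem is stated for rough fields. His condition for continuous observation also allows differentiable fields when $d<N$, and it is natural to ask whether interpolation then permits a coarser grid.

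The closest lower bound over all estimators that we know is due to Amorino and Gloter [1]. For a class of scalar diffusions observed at equidistant times, they show that one cannot beat the slower of the parametric and the i.i.d. rates. In simulation, where the inputs can be chosen, stratification can beat the i.i.d. rate (Ben Abdellah, L'Ecuyer, Owen and Puchhammer [3]). Künsch, Agrell and Hamprecht [10] compare lattices for linear interpolation, where packing properties are decisive. To our knowledge, neither of the effects of isotropy described below has been observed before.

We work with weakly dependent fields having $d<N$, path smoothness $s\le r+1$ and controlled bivariate distributions (Section 2). Section 3 shows that, under stationarity alone, no estimator improves on Biau's step. Section 4 gives the exact minimax rate for rotation invariant fields on the cubic lattice. The largest step giving the parametric rate becomes
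$$T^{-\frac1{2r}\min\left(d,\ \frac{N(d+2)}{2s+N}\right)}.$$
Section 5 shows, for $N=2$, $d=1$ and $r$ large, that Biau's step is again necessary for almost every lattice. The minimax exponent is thus, for $s>2$, a nowhere continuous function of the shape of the lattice. Section 6 contains the proofs.

## 2 Notations and assumptions

**The fields.** Fix $1\le d<N$, $r>1$ and $0<s\le r+1$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $B(x,\varrho)$ for open balls. For $\varrho>0$, $[F]_\varrho$ is the Hölder seminorm, with exponent $\varrho-\lceil\varrho\rceil+1$, of the derivatives of $F$ of order $\lceil\varrho\rceil-1$. The regularity of a path at $x$ is measured by
$$M_x=1+\inf_{\Pi}\ \sup_{0<|u|\le1}|u|^{-s}\,|Z_{x+u}-\Pi(u)|,$$
where $\Pi$ ranges over polynomials of degree less than $s$.

Let $\mathcal S$ be the class of strictly stationary $\mathbb R^d$-valued fields with continuous paths that satisfy the following conditions.

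- $A_1$ – $Z_0$ has a density $f$ with $[f]_r\le A$.
- $A_2$ – $\sum_{j\in\mathbb Z^N}\rho_j\le A$, where $\rho_j$ is the maximal correlation between the restrictions of $Z$ to $[-1,2]^N$ and to $j+[-1,2]^N$.
- $A_3$ – For all Borel sets $E,E'$ and $0<|u|\le\sqrt N$,
$$\mathbf E[M_0^{2d+4};Z_0\in E]\le A|E|,\qquad \mathbf E[M_0^{2d+4};Z_0\in E,Z_u\in E']\le A|u|^{-d}|E||E'|.$$

Without the weight $M_0$, condition $A_3$ bounds the bivariate density by $A|u|^{-d}$. This is its order for a smooth nondegenerate Gaussian field. Since $d<N$, it gives the local part of the Castellana–Leadbetter condition used in [4].

Let $\mathcal S^{\rm iso}$ consist of the members of $\mathcal S$ whose law is invariant under $SO(N)$. Invariance under reflections is not required.

**The lattices.** Put $p=\lfloor N/2\rfloor$ and identify $\mathbb R^N$ with $\mathbb C^p\times\mathbb R^{N-2p}$. For $\operatorname{Im}\tau>0$, let
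$$\Lambda=\delta\big((\mathbb Z+\tau\mathbb Z)^p\times\mathbb Z^{N-2p}\big).$$
The choice $\tau=i$ gives $\delta\mathbb Z^N$. For $N=2$ we obtain every lattice up to similarity. We observe $Z$ on $\Lambda\cap[0,T]^N$ and put $n=T/\delta$, so that the sample size is of order $n^N$.

**The risk.** By translation it suffices to estimate $f(0)$. For a class $\mathcal C$, set
$$\mathcal R(\mathcal C)=\inf_{\tilde f}\sup_{Z\in\mathcal C}\mathbf E\big(\tilde f-f(0)\big)^2,$$
where the infimum is over all estimators. *Throughout, $A$ is fixed and large enough, $T\ge T_0$ and $\delta\le\delta_0$.* The constants $T_0,\delta_0,c,C$, and those implied by $\asymp$, depend only on $N,d,r,s,\tau,A$.

**The kernel estimator.** Let $K$ be Lipschitz and compactly supported, with integral $1$ and vanishing moments of orders $1,\dots,\lceil r\rceil-1$. Put $K_h=h^{-d}K(\cdot/h)$ for $0<h\le1$. The kernel estimator $U_0$ is the average of $K_h(Z_x)$ over $x\in\mathcal G=\Lambda\cap[1,T-1]^N$. Two bandwidths will matter:
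$$h_1=(n^{-N})^{1/(2r+d)},\qquad h_2=(\delta^{2s}n^{-N})^{1/(2r+d+2)}.$$

## 3 Stationary fields

**Theorem 3.1** (STATIONARY RATE) *For every $\tau$,*
$$\mathcal R(\mathcal S)\asymp T^{-N}+h_1^{2r},$$
*and $U_0$ with $h=h_1$ attains this rate. In particular, $\mathcal R(\mathcal S)=\mathrm O(T^{-N})$ if and only if $\delta=\mathrm O(T^{-d/(2r)})$.*

The rate does not involve $s$. The reason is a form of aliasing. Distinct translates of $\Lambda$ are disjoint, so a stationary perturbation can treat each of them separately. It can oscillate rapidly in space and still look slowly varying on every translate.

## 4 Isotropic fields on arithmetic lattices

In this section $\tau$ is *quadratic*, that is, $k_2\tau^2+k_1\tau+k_0=0$ for some integers with $k_2\ne0$. This covers the cubic and hexagonal lattices.

**Theorem 4.1** (ISOTROPIC RATE) *If $\tau$ is quadratic, then*
$$\mathcal R(\mathcal S^{\rm iso})\asymp T^{-N}+\min(h_1,h_2)^{2r}.$$
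*The lower bound holds for every $\tau$.*

**Corollary 4.1** *If $\tau$ is quadratic, then $\mathcal R(\mathcal S^{\rm iso})=\mathrm O(T^{-N})$ if and only if $\delta=\mathrm O(T^{-\sigma/(2r)})$, where*
$$\sigma=\min\Big(d,\frac{N(d+2)}{2s+N}\Big).$$
*This improves on Theorem 3.1 exactly when $s>N/d$.*

**Example.** For $N=2$, $d=1$, $r=4$ and $s=5$, the step $T^{-1/8}$ is replaced by $T^{-1/16}$. The number of observations needed per unit area falls to its square root.

Interpolating the field at new sites reduces the variance but creates a bias. Our idea is to measure this bias on a congruent configuration of sites that lies inside the lattice. We use the coincidence rotations of crystallography (see Baake [2]), and we arrange the corrections in a telescoping sum, as in multilevel Monte Carlo (Giles [8], Heinrich [9]).

**Rotations.** The number $\vartheta=2k_2\tau+k_1$ is purely imaginary, $\vartheta^2$ is an integer, and multiplication by $\vartheta$ maps $\mathbb Z+\tau\mathbb Z$ into itself. For an integer $j_0\ge1$, put $\varpi=1+2j_0\vartheta$ and $m=|\varpi|^2$. Let $P$ and $\bar P$ multiply each complex coordinate by $\varpi$ and $\bar\varpi$ respectively, and fix the real coordinate if there is one. Both map $\Lambda$ into itself, and $R=P\bar P^{-1}$ is a rotation.

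Let $\mathcal D$ be a set of $m^p$ representatives of $\Lambda/\bar P\Lambda$, of norm at most $C\delta$. For $t\in\mathcal D$, the rigid motion $g_t(x)=t+Rx$ satisfies
$$g_t(\bar P\Lambda)=t+P\Lambda\subset\Lambda.\tag{4.1}$$

**Interpolation.** Let $I$ be tensor-product Lagrange interpolation on $\bar P\Lambda$. In the coordinates of a lattice basis, the value at $v$ uses the nodes $\lfloor v\rfloor+\{0,\dots,\lceil s\rceil-1\}^N$. The operator $I$ reproduces polynomials of degree less than $s$. The absolute values of its weights sum to at most $\lambda=\lambda(N,s)\ge1$, whatever $j_0$ is. We fix $j_0$ so that $\sqrt m\ge4\lambda$.

Put $I_tF=I(F\circ g_t)$ and, for $\mathbf t=(t_1,\dots,t_k)\in\mathcal D^k$,
$$L_{\mathbf t}F=(I_{t_k}\cdots I_{t_1}F)(0),$$
with $L_\emptyset F=F(0)$. By (4.1), $L_{\mathbf t}F$ and $L_{\mathbf t}IF$ only use values of $F$ on $\Lambda$.

**The estimator.** Write $Z^x=Z_{x+\cdot}$. Let $U_k$ and $V_k$ be the averages over $(x,\mathbf t)\in\mathcal G\times\mathcal D^k$ of
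$$K_h(L_{\mathbf t}Z^x)\qquad\text{and}\qquad K_h(L_{\mathbf t}IZ^x),$$
respectively. Let $J$ be the largest integer with $m^{J/2}\delta^s\le h$, with $J=0$ if $h<\delta^s$. Define
$$\hat f=U_J+\sum_{k=0}^{J-1}(U_k-V_k).$$

**Proposition 4.1** *If $\tau$ is quadratic and $Z\in\mathcal S^{\rm iso}$, then $\mathbf E\hat f=\mathbf EU_0$ and*
$$\operatorname{Var}\hat f\le C\Big(T^{-N}+\frac{\min(1,\delta^{2s}/h^2)}{n^Nh^d}\Big).$$

The variance is therefore reduced with no additional bias.

**Remark 1.** No deterministic choice of kernel and bandwidth achieves this gain. Every average of terms $\phi(Z_x)$ over sample sites, with $\phi$ deterministic, has maximal risk at least $ch_1^{2r}$ over $\mathcal S^{\rm iso}$.

## 5 Generic lattices

Call $\tau$ *Diophantine* if, for some $c>0$,
$$\big|k_0+2k_1\operatorname{Re}\tau+k_2|\tau|^2\big|\ge c|k|^{-3}\quad\text{for all }k\in\mathbb Z^3\setminus\{0\}.\tag{5.1}$$
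Almost every $\tau$ is Diophantine, by the Borel–Cantelli lemma applied to $(2\operatorname{Re}\tau,|\tau|^2)$. An explicit example is $2^{1/3}e^{i\pi/3}$, as one sees by taking norms in $\mathbb Q(2^{1/3})$.

**Theorem 5.1** (GENERIC RATE) *Let $N=2$, $d=1$ and $r\ge10\lceil s\rceil+61$. If $\tau$ is Diophantine, then*
$$\mathcal R(\mathcal S^{\rm iso})\asymp T^{-2}+h_1^{2r}.$$

Let $s>2$ and let $r$ be as in the theorem. The largest step giving the parametric rate is then of order $T^{-3/(2r(s+1))}$ for a dense set of planar lattices, and of order $T^{-1/(2r)}$ for almost all of them.

**Remark 2.** We have not optimized the bound on $r$. The alternative used to prove Theorem 5.1 is invariant under rotations, but we do not claim that it is invariant under reflections. We leave open that variant, generic lattices for $N\ge3$, and planar lattices that are neither quadratic nor Diophantine.

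## 6 Proofs

We start with three lemmas. Put $\Lambda_0=\Lambda$ and $\nu_0=\delta^{-N}$. For quadratic $\tau$, put $\Lambda_k=\bar P^{-k}\Lambda$ and $\nu_k=m^{pk}\delta^{-N}$. Define
$$H_y=M_y^{d+2}\,h^{-d}(1+|Z_y|/h)^{-d-1}.$$

**Lemma 6.1** *Let $Z\in\mathcal S$ and $(k+1)\delta\le1$. For $y\in\Lambda_k\cap[0,T]^N$, let $Y_y$ be a function of $Z|_{B(y,1)}$ with $|Y_y|\le H_y$. Then*
$$\operatorname{Var}\Big(\frac1{T^N\nu_k}\sum_yY_y\Big)\le CT^{-N}\Big(1+\frac1{\nu_kh^d}\Big).$$

**Proof.** Condition $A_3$ and the inequality $2ab\le a^2+b^2$ give $\mathbf EH_y^2\le Ch^{-d}$, and $\mathbf EH_yH_{y'}\le C|y-y'|^{-d}$ for $0<|y-y'|\le\sqrt N$.

The lattice $\Lambda_k$ is congruent to $\delta m^{-k/2}(\mathbb Z+\tau\mathbb Z)^p\times\delta\mathbb Z^{N-2p}$. It has no nonzero point of norm less than $c\delta m^{-k/2}$, and at most $C\nu_k\varrho^{N-1}\max(\varrho,\delta)$ nonzero points in $B(0,\varrho)$. Since $d\le N-1$, summing over dyadic shells gives
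$$\sum_{v\in\Lambda_k,\ 0<|v|\le\sqrt N}|v|^{-d}\le C\nu_k\big(1+(k+1)\delta\big)\le C\nu_k.$$
Hence the sum of the $Y_y$ over a cube $j+[0,1)^N$ has second moment at most $C(\nu_k^2+\nu_kh^{-d})$. By $A_2$, the variance of the total is at most $A$ times the sum of the variances over these $\mathrm O(T^N)$ cubes. ■

For the lower bounds we use Le Cam's method (Tsybakov [12], Theorem 2.2). If two fields in $\mathcal C$, with densities $f_0$ and $f_1$, give laws of the sample at Kullback–Leibler divergence $\mathrm{KL}\le1$, then $\mathcal R(\mathcal C)\ge c|f_1(0)-f_0(0)|^2$. Revealing further variables can only increase $\mathrm{KL}$. All the fields below have a bounded range of dependence, so they satisfy $A_2$.

We put $\epsilon=\epsilon_0h^{r+1}$, where $\epsilon_0$ is a small constant on which $c$ and $C$ do not depend until it is fixed. We often use the following fact: if the derivatives of $F$ of each order $j\le\lceil\varrho\rceil$ are bounded by $h^{-j}$, then $[F]_\varrho\le Ch^{-\varrho}$.

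Let $\varphi\ge0$ be smooth and radial, with compact support in $B(0,1/2)$ and $\|\varphi\|_2=1$. Let $S=\varphi*W$, where $W$ is $\mathbb R^d$-valued white noise. The coordinates of $S$ are independent, with covariance $\omega=\varphi*\varphi\ge0$. The function $\omega$ vanishes outside $B(0,1)$, and
$$1-\omega(u)^2\ge c\min(1,|u|^2).\tag{6.1}$$
Write $\|S\|=1+\|S\|_{C^{\lceil s\rceil}(B(0,1))}$.

Let $V$ be either $S_0$ or $(S_0,(S_u-S_0)/|u|)$, with $0<|u|\le\sqrt N$. By (6.1), its covariance matrix is bounded above and below, uniformly in $u$. Gaussian regression gives $S=\sum_\nu V_\nu\phi_\nu+S^\perp$. Here $S^\perp$ is independent of $V$, and each derivative of the deterministic functions $\phi_\nu$ is bounded uniformly in $u$.

**Lemma 6.2** *Let $Z$ be built from $S$ and an independent random element $\Xi$. Form $V'$ from $Z$ as $V$ is formed from $S$. Suppose that, for both choices of $V$ and given $(S^\perp,\Xi)$, the difference $V'-V$ is a $\frac12$-Lipschitz function of $V$. Then, for every $q$ and every function $Y\ge0$ of $\Xi$, the inequalities of $A_3$ hold with weight $\|S\|^qY$ and constant $C_q\mathbf EY$.*

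**Proof.** We have $\|S\|\le C(1+|V|)\|S^\perp\|$, and the density of $V$ is at most $Ce^{-c|v|^2}$. The inverse of $V\mapsto V'$ is $2$-Lipschitz. Conditioning on $(S^\perp,\Xi)$ therefore gives $\mathbf E[\|S\|^qY;V'\in E'']\le C_q|E''|\,\mathbf EY$. Finally, the event $\{Z_0\in E,Z_u\in E'\}$ corresponds to a set $E''$ of measure $|u|^{-d}|E||E'|$. ■

**Lemma 6.3** *Let $G:\mathbb R^d\to\mathbb R$ have derivatives of each order $j\le\lceil r\rceil+1$ bounded by $C\epsilon h^{-j}$. Put $\Phi(v)=v+G(v)e_1$, where $e_1$ is the first basis vector. Let $V$ be Gaussian, with covariance $\sigma^2\mathrm{Id}$ and density $\gamma$.*

(1) *If $V$ is centred and $1\le\sigma^2\le2$, the density $\tilde\gamma$ of $\Phi(V)$ satisfies $[\tilde\gamma]_r\le C$ and $\tilde\gamma(0)=\gamma(0)(1-\partial_1G(0))+\mathrm O(\epsilon)$.*

(2) *In all cases, $\mathrm{KL}(\Phi(V),V)\le\mathbf E\big[G(V)^2/\sigma^2+\partial_1G(V)^2\big]$.*

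**Proof.** After rescaling by $h$, the map $\Phi$ is a small perturbation of the identity in $C^{\lceil r\rceil+1}$. Its inverse is therefore $z+\tilde G(z)e_1$, where $\tilde G$ obeys bounds of the same form as $G$. From $\tilde\gamma=\gamma(z+\tilde Ge_1)(1+\partial_1\tilde G)$, the derivatives of $\tilde\gamma-\gamma$ of order $j\le\lceil r\rceil$ are $\mathrm O(\epsilon h^{-j-1})$. Also $\partial_1\tilde G(0)=-\partial_1G(0)+\mathrm O(\epsilon^2h^{-2})$, and $\epsilon\le h^2$. This proves (1).

A change of variables and Gaussian integration by parts show that the divergence equals $\mathbf E[G^2/(2\sigma^2)+\partial_1G-\log(1+\partial_1G)]$. Since $|\partial_1G|\le1/2$, (2) follows. ■

**Proof of Theorem 3.1.**

*Upper bound.* The bias of $U_0$ is $\mathrm O(h^r)$. By Lemma 6.1 with $k=0$, its variance is $\mathrm O(T^{-N}+n^{-N}h^{-d})$. Take $h=h_1$.

*The parametric term.* Compare $S+e_1$ with $S+(1+\epsilon_0T^{-N/2})e_1$. Both belong to $\mathcal S^{\rm iso}$, by Lemma 6.2. On $[0,T]^N$, the second is obtained from the first by shifting $W$ by $\epsilon_0T^{-N/2}e_1/\int\varphi$ on $[-1,T+1]^N$. Thus $\mathrm{KL}\le C\epsilon_0^2$, and
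$$\mathcal R(\mathcal S)\ge\mathcal R(\mathcal S^{\rm iso})\ge cT^{-N}.\tag{6.2}$$
Now put $h=h_1$. As $h^{2r}=T^{-N}\delta^Nh^{-d}$, it remains to treat the case
$$h^d\le c_0\delta^N,\tag{6.3}$$
where $c_0\le1$ is a small constant.

*Construction.* Take a Poisson process of unit intensity, independent of $W$, and delete every point having another point within distance $10$. Call the result $\mathcal P$. For an integer $\mu$, set
$$Q_a=\sum_{j\le\mu+N}\int_{B(a,2)}|\nabla^jS|^2.$$
By Sobolev's inequality, $\|S\|^2_{C^\mu(B(a,2))}\le CQ_a$. In this proof we take $\mu=\lceil r\rceil+d+1$.

Let $\kappa(z)=\exp(-\sqrt{1+|z-e_1|^2})$. Each derivative of $\kappa$ is bounded by a multiple of $\kappa$, and $\partial_1\kappa(0)>0$. Define
$$\Sigma_a(x)=\sum_{y\in x+\Lambda}\omega(y-a)^\mu\kappa(S_y/h),\qquad F_a(x)=\epsilon\,e^{-Q_a}\big(1-e^{-\Sigma_a(x)}\big),$$
$$Z_x=S_x+e_1\sum_{a\in\mathcal P}\omega(x-a)F_a(x).$$
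The construction commutes with translations, so $Z$ is stationary. We compare $Z$ with $S$.

*Membership.* Replace $S$ by $S+\sum v_\nu\phi_\nu$, where the $\phi_\nu$ have bounded derivatives. We claim that derivatives in $(x,v)$ of total order $j\le\mu$ satisfy
$$|\partial^jF_a(x)|\le C\epsilon h^{-j}.\tag{6.4}$$
Indeed, $|\partial^j\omega^\mu|\le C\omega^{\mu-j}\le Ch^{-j}(\omega^\mu+h^\mu)$. The sum defining $\Sigma_a$ has $\mathrm O(\delta^{-N})$ nonzero terms, and $\delta^{-N}h^\mu\le1$ by (6.3). Hence
$$|\partial^j\Sigma_a|\le Ch^{-j}(1+Q_a)^{j/2}(1+\Sigma_a),\qquad|\partial^jQ_a|\le C(1+Q_a).$$
The two exponentials absorb the polynomial factors, which proves (6.4).

Since $s\le r+1$, (6.4) gives $[Z-S]_s\le C$, and so $M_0\le C\|S\|$. It also shows that $V'-V$ has Lipschitz constant at most $C\epsilon h^{-2}\le1/2$. Lemma 6.2 yields $A_3$.

Next write $S=S_0\,\omega+S^\perp$. Given $(S^\perp,\mathcal P)$, we have $Z_0=S_0+G(S_0)e_1$ with $G$ as in Lemma 6.3. Averaging part (1) of that lemma yields $A_1$.

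*Separation.* At most one $a\in\mathcal P$ lies in $B(0,1)$. Put $\Sigma'=\sum_{y\in\Lambda,\,0<|y|<2}\kappa(S_y^\perp/h)$. By (6.1) and (6.3),
$$\mathbf E\Sigma'\le Ch^d\sum_{y\in\Lambda,\,0<|y|<2}|y|^{-d}\le Cc_0.$$
When $S_0=0$ and $|a|<1$, we have $e^{-\Sigma_a(0)}\ge e^{-1}(1-\Sigma')$. Isolating the term $y=0$ in the derivative of $\Sigma_a(0)$ gives
$$\partial_1G(0)\ge\frac\epsilon h\sum_{a\in\mathcal P}\omega(a)\Big(c\,\omega(a)^\mu e^{-Q_a(S^\perp)}-C\Sigma'-Ch\Big).$$
The contribution of the first term in parentheses has a positive expectation that does not depend on $h$ or $\delta$. For $c_0$ and $h$ small, Lemma 6.3(1) thus shows that the densities of $Z_0$ and $S_0$ differ at $0$ by at least $c\epsilon_0h^r$.

*Divergence.* Given $\mathcal P$, write $S=\sum_aS_a\,\omega(\cdot-a)+S^\circ$. The vectors $S_a$ are independent standard Gaussians, independent of $S^\circ$. Reveal $(\mathcal P,S^\circ)$. For every $x\in\Lambda$ we have $F_a(x)=F_a(0)$, and this quantity is a function $G_a(S_a)$. On $\Lambda$, therefore, $Z$ is obtained from $S$ by replacing each $S_a$ with $S_a+G_a(S_a)e_1$.

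Direct differentiation gives $|G_a|+|\partial_1G_a|\le C\epsilon h^{-1}\min(1,\Sigma_a(0))$. Moreover $\mathbf E\Sigma_a(0)\le Ch^d\delta^{-N}$. Only $\mathrm O(T^N)$ points $a$ affect the sample, so Lemma 6.3(2) gives
$$\mathrm{KL}\le CT^N\epsilon^2h^{d-2}\delta^{-N}=C\epsilon_0^2.$$
Hence $\mathcal R(\mathcal S)\ge ch_1^{2r}$. ■

**Proof of Proposition 4.1.** By definition, $L_{(t_0,\mathbf t)}Z^x=L_{\mathbf t}I(Z^x\circ g_{t_0})$. By stationarity and isotropy, $Z^x\circ g_{t_0}$ has the law of $Z^x$. Thus $\mathbf EU_{k+1}=\mathbf EV_k$. Since
$$\hat f=U_0+\sum_{k<J}(U_{k+1}-V_k),$$
we obtain $\mathbf E\hat f=\mathbf EU_0$.

For the variance we may assume $h\ge\delta^s$, as otherwise $\hat f=U_0$. Put
$$y_{\mathbf t}=g_{t_1}\circ\dots\circ g_{t_k}(0)=t_1+Rt_2+\dots+R^{k-1}t_k\in\Lambda_k.$$

We first show that $(x,\mathbf t)\mapsto x+y_{\mathbf t}$ is at most $m^p$-to-one on $\Lambda\times\mathcal D^k$. The identity $1=\varpi\bar\varpi-2j_0^2|\vartheta|^2(\varpi+\bar\varpi)$ shows that, for $v\in\Lambda$, $Pv\in\bar P\Lambda$ implies $v\in\bar P\Lambda$. Suppose that $x+y_{\mathbf t}=x'+y_{\mathbf t'}$ with $k\ge2$. Applying $\bar P^{k-1}$ gives $P^{k-1}(t_k-t_k')\in\bar P\Lambda$, so $t_k=t'_k$. By induction $t_j=t_j'$ for all $j\ge2$, and then $x+t_1=x'+t_1'$. This proves the claim. Each site of $\Lambda_k$ therefore receives weight at most $C/(T^N\nu_k)$ in $U_k$ and $V_k$.

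Both $L_{\mathbf t}F$ and $L_{\mathbf t}IF$ equal $F(y_{\mathbf t})$ when $F$ is a polynomial of degree less than $s$. Their weights have absolute sum at most $\lambda^{k+1}$. Their nodes, and the origin, lie within $C(k+1)\delta$ of $y_{\mathbf t}$. As $J\le C\log(1/\delta)$, this distance is less than $1/2$ for $k\le J$. In particular, $\hat f$ only uses the sample.

With $y=x+y_{\mathbf t}$, the definition of $M_y$ and the inequality $\sqrt m\ge4\lambda$ now give
$$|L_{\mathbf t}Z^x-Z_y|+|L_{\mathbf t}IZ^x-Z_y|\le C(k+1)^s\lambda^k\delta^sM_y\le C\theta_khM_y,$$
where $\theta_k=2^{-k}m^{k/2}\delta^s/h\le2^{-k}$. Both kernel terms therefore vanish unless $|Z_y|\le ChM_y$. Since $K$ is Lipschitz,
$$|K_h(L_{\mathbf t}Z^x)|\le CH_y,\qquad|K_h(L_{\mathbf t}Z^x)-K_h(L_{\mathbf t}IZ^x)|\le C\theta_kH_y.$$

Apply Lemma 6.1, noting that $T^N\nu_k\ge n^Nm^k$ and $m^{-J/2}\le\sqrt m\,\delta^s/h$. With
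$$\varsigma=T^{-N/2}+(\delta^s/h)(n^Nh^d)^{-1/2},$$
the standard deviation of $U_J$ is at most $C\varsigma$, and that of $U_k-V_k$ is at most $C2^{-k}\varsigma$. Summing over $k$ completes the proof. ■

**Proof of Theorem 4.1 and Corollary 4.1.** Put $h=\min(h_1,h_2)$. The upper bound follows from Proposition 4.1 and the bias bound $\mathrm O(h^r)$.

For the lower bound, let $\ell\delta$ be the minimal distance in $\Lambda$ and let $S'$ be an independent copy of $S$. Take $\psi\in C_c^\infty(\mathbb R^d)$ with $\partial_1\psi(0)=1$, and define $\Phi$ from $G=\epsilon\psi(\cdot/h)$. We compare
$$Z^0_x=S_x+\delta^sS'_{x/(\ell\delta)}\qquad\text{and}\qquad Z^1_x=\Phi(Z^0_x).$$
Both fields are stationary and isotropic. By Lemma 6.3(1) they satisfy $A_1$, and their densities differ at $0$ by at least $c\epsilon_0h^r$.

To check $A_3$, let $\Pi$ and $\Pi'$ be the Taylor polynomials at $0$ of $Z^0$ and $S'$, of degree $\lceil s\rceil-1$. The variable
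$$Y=1+\sum_{j<s}|\nabla^jS'_0|+\sup_{u\ne0}|u|^{-s}|S'_u-\Pi'(u)|$$
has moments of all orders. By scaling, the coefficients of $\Pi$ and $\sup_{0<|u|\le1}|u|^{-s}|Z^0_u-\Pi(u)|$ are at most $C\|S\|Y$.

The map $\Phi$ is $2$-Lipschitz, and $\Phi-\mathrm{id}$ is bounded in $C^s$ because $s\le r+1$. Approximating $Z^1$ by the Taylor polynomial of $\Phi\circ\Pi$ shows that $M_0\le C(\|S\|Y)^{\lceil s\rceil}$ for both fields. Lemma 6.2 applied to $Z^0$, together with $|\Phi^{-1}E|\le2^d|E|$, gives $A_3$.

Reveal $S$. The values of $Z^0$ on $\Lambda$ are then independent Gaussians with covariance $\delta^{2s}\mathrm{Id}$. By Lemma 6.3(2),
$$\mathrm{KL}\le Cn^Nh^d\epsilon^2(\delta^{-2s}+h^{-2})=C\epsilon_0^2\,n^Nh^{2r+d}(h^2\delta^{-2s}+1)\le C\epsilon_0^2.$$
Together with (6.2), this proves the theorem. The corollary follows by solving $\min(h_1,h_2)^{2r}=\mathrm O(T^{-N})$ for $\delta$. ■

**Proof of Remark 1.** Compare $S$ and $\Phi(S)$, with $\Phi$ as above and $h=h_1$. Their densities satisfy $|f_1(0)-f_0(0)|\ge ch^r$ and $\int(f_1-f_0)^2/f_0\le Ch^{2r+d}$. Either one of the two biases is at least $ch^r/3$, or $|\int\phi\,(f_1-f_0)|\ge ch^r/3$.

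In the second case, the Cauchy–Schwarz inequality gives $\operatorname{Var}\phi(S_0)\ge ch^{-d}$. Since $\omega\ge0$, the Hermite expansion shows that the variables $\phi(S_x)$ are nonnegatively correlated. Their average thus has variance at least $cn^{-N}h^{-d}=ch^{2r}$. ■

**Proof of Theorem 5.1.** The upper bound is contained in Theorem 3.1. Put $h=h_1$. By (6.2), it suffices to prove $\mathcal R(\mathcal S^{\rm iso})\ge ch^{2r}$ when $h\le\delta^2$.

In Theorem 3.1 the perturbation knew the orientation of $\Lambda$, which isotropy forbids. On a Diophantine lattice, however, any two sites determine that orientation. We shall therefore hide the perturbation in interactions between pairs of sites.

Let $(\eta_k)_{k\in\mathbb Z^2}$ be the real trigonometric basis of $L^2([-4,4]^2)$. Let $\phi\in C_c^\infty(B(0,4))$ equal $1$ on $B(0,3)$. Let the $\zeta_k$ be independent, with the logistic density $q$. Define
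$$\xi_x=\phi(x)\sum_kc_k\zeta_k\eta_k(x),\qquad c_k=(1+|k|)^{-\lceil s\rceil-3}.$$
The $C^{\lceil s\rceil}$ norm of $\xi$ has moments of all orders. From now on $\mu=2\lceil s\rceil+11$, and $Q_a$ is defined with this value.

**Lemma 6.4** *Let $b_1(x)$ and $b_2(x,y)$ be $C^\mu$ functions that vanish unless their arguments lie in $B(0,3)$. There is a centred function $\Delta$ of $(\zeta_k)$, linear in $(b_1,b_2)$, with*
$$|\Delta|\le Ch^{-4}(\|b_1\|_{C^\mu}+\|b_2\|_{C^\mu}),$$
*and with the following property. For every finite set of sites $x_i$ and every $C_b^2$ function $F$ of $(h^2\xi_{x_i})_i$,*
$$\mathbf E[\Delta F]=\mathbf E\Big[\sum_ib_1(x_i)\,\partial_iF+\sum_{i,l}b_2(x_i,x_l)\,\partial_i\partial_lF\Big].$$

**Proof.** Fourier expansion gives $b_1=\sum\hat b_k\,\phi\eta_k$ and $b_2=\sum\hat b_{kk'}\,\phi\eta_k\otimes\phi\eta_{k'}$. Put $q_k=(q'/q)(\zeta_k)$, $q_{kk}=(q''/q)(\zeta_k)$, and $q_{kk'}=q_kq_{k'}$ for $k\ne k'$. These variables are centred and uniformly bounded. Set
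$$\Delta=-\sum_k\frac{\hat b_k\,q_k}{h^2c_k}+\sum_{k,k'}\frac{\hat b_{kk'}\,q_{kk'}}{h^4c_kc_{k'}}.$$
The choice of $\mu$ gives absolute convergence and the bound. Integration by parts in the $\zeta_k$ gives the identity. ■

*A Stein equation.* Let $\chi$ be a real Schwartz function with $\chi'(0)\ne0$, whose Fourier transform vanishes on $[-1,1]$. Put $\chi_h=\chi(\cdot/h)$. We use the classical interpolation formula for the solution of Stein's equation (see [11]). For $0\le\rho<1$ and a standard Gaussian $X$, let
$$\Psi_\rho(z,z')=\int_0^1\mathbf E\,\chi_h'\Big(\rho z+t(z'-\rho z)+\sqrt{(1-t^2)(1-\rho^2)}\,X\Big)\,dt.$$
Its derivatives of order $j$ in $(z,z')$ are bounded by $Ch^{-1-j}$, uniformly in $\rho$. Differentiating in $t$ the same expectation, with $\chi_h$ in place of $\chi_h'$, gives
$$(z'-\rho z)\Psi_\rho-(1-\rho^2)\,\partial_{z'}\Psi_\rho=\chi_h(z')-\mathbf E\chi_h\big(\rho z+\sqrt{1-\rho^2}\,X\big).\tag{6.5}$$

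*The interactions.* Fix $a\in\mathcal P$ and put $w(x)=\omega(x-a)$ and $b_1(x)=w(x)\chi_h(S_x)$. For a rotation $O$, define
$$b^O(x,y)=\sum_{u\in O\Lambda\setminus\{0\}}w(x+u)\,\omega(u)\big[\omega(y-x-u)-\omega(u)\omega(y-x)\big]\Psi_{\omega(u)}(S_x,S_{x+u}).$$
This function vanishes if $x=y$ or $|x-y|\ge2$, and also unless $x,y\in B(a,3)$. It involves $S$ only on $B(a,2)$.

Let $v,v'\in\Lambda$ with $|v|\le2$ and $v'\ne\pm v$. If $|v'|\le3$, then $\delta^{-2}(|v|^2-|v'|^2)$ is the linear form in (5.1) at a nonzero vector $k$ with $|k|\le C\delta^{-2}$. In all cases, therefore,
$$\big||v|^2-|v'|^2\big|\ge c_1\delta^8\ge c_1h^4.\tag{6.6}$$

Let $\beta$ be smooth and supported in $[-1/2,1/2]$, with $\beta(0)=1$. Let $O(v,u)$ be the rotation taking the direction of $v$ to that of $u$. Set
$$b_2(x,y)=\frac12\sum_{v\in\Lambda,\ 0<|v|\le2}\beta\Big(\frac{|y-x|^2-|v|^2}{c_1h^4}\Big)\,b^{O(v,y-x)}(x,y).$$
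This function has three properties.

(a) It is covariant under direct rigid motions acting on $(x,y,a,S)$, because $O(v,O'u)=O'O(v,u)$ for every rotation $O'$.

(b) We have $b_2(x,x)=0$ for all $x$, and $b_2=b^{\rm Id}$ on $\Lambda\times\Lambda$. Indeed, by (6.6), only $v=\pm(y-x)$ can contribute on the lattice, and $-\Lambda=\Lambda$.

(c) We have $\|b_1\|_{C^\mu}+\|b_2\|_{C^\mu}\le Ch^{-4\mu-3}(1+Q_a)^{\mu/2}$. Indeed, there are $\mathrm O(\delta^{-4})=\mathrm O(h^{-2})$ terms, each of size $\mathrm O(h^{-1})$. On their supports $|y-x|\ge c\delta$, and each differentiation costs a factor of at most $Ch^{-4}(1+Q_a)^{1/2}$.

*The two fields.* Attach to each $a\in\mathcal P$ an independent copy $\xi^a$ of $\xi$, rotated by an independent uniform angle and centred at $a$. Put
$$Z=S+h^2\sum_{a\in\mathcal P}\xi^a,$$
and call the underlying probability $\mathbf P_0$.

Let $\Delta_a^0$ be given by Lemma 6.4 for $(\epsilon b_1,\epsilon b_2)$, in the coordinates of $\xi^a$. Let $\Theta$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\Theta_a=\Theta(h^2Q_a)$ and $\Delta_a=\Theta_a\Delta_a^0$. By (c), and since $r\ge5\mu+6$,
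$$|\Delta_a|\le C\epsilon h^{-5\mu-7}\le C\epsilon_0\le1/2.$$

Under $\mathbf P_1$, let $W$, $\mathcal P$ and the angles keep their law. Given these, let the coefficient sequences of the $\xi^a$ be independent, with densities $1+\Delta_a$ relative to their laws under $\mathbf P_0$.

By (a), $Z$ is stationary and isotropic under both probabilities, and its range of dependence is bounded. Lemma 6.2 gives $A_3$ under $\mathbf P_0$. A fixed ball meets a bounded number of the sets $B(a,4)$. On such a ball the law of $Z$ under $\mathbf P_1$ is at most $C$ times its law under $\mathbf P_0$, so $A_3$ also holds under $\mathbf P_1$.

*The marginals.* The density $f_0$ is a mixture of translates of the standard Gaussian density $\gamma$. Since $b_2(0,0)=0$, Lemma 6.4 gives
$$f_1(z)-f_0(z)=-\epsilon\,\mathbf E_0\sum_{a\in\mathcal P}\omega(a)\,\psi_a'(z-h^2\xi_0^a),$$
where, for fixed $a$,
$$\psi_a(v)=\chi_h(v)\,\gamma(v)\,\mathbf E\,\Theta\big(h^2Q_a(v\omega+S^\perp)\big).$$
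The last factor has bounded derivatives in $v$, and it tends to $1$ locally uniformly as $h\to0$. Hence $|\psi_a^{(j)}|\le Ch^{-j}$, which gives $A_1$.

Moreover, $h\psi_a'(-h^2\xi^a_0)\to\chi'(0)\gamma(0)$ boundedly. Thus $|f_1(0)-f_0(0)|\ge c\epsilon_0h^r$ for small $h$.

*Divergence.* Reveal the $\sigma$-field $\mathcal F$ generated by $\mathcal P$, the angles, and $W$ outside $\bigcup_aB(a,3)$. Given $\mathcal F$, the blocks $Y_a=(Z_x)_{x\in\Lambda\cap B(a,4)}$ are independent under both probabilities, and all other observations are known. The likelihood ratio of $Y_a$ is $1+\mathbf E_0[\Delta_a\mid Y_a,\mathcal F]$. Since $\mathrm{KL}$ is bounded by the chi-square divergence, it suffices to prove, for each fixed $\mathcal P$, that
$$\mathbf E_0\big(\mathbf E_0[\Delta_a\mid Y_a,\mathcal F]\big)^2\le C\epsilon_0^2h^{2r+1}\delta^{-2}.\tag{6.7}$$
Indeed, summing (6.7) over the $\mathrm O(T^2)$ relevant blocks gives $\mathrm{KL}\le C\epsilon_0^2$.

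Let $F$ be a smooth, compactly supported function of $Y_a$. Let $i,j,l$ denote sites of the block, put $\omega_{ij}=\omega(i-j)$, and write $\mathbf E'=\mathbf E_0[\,\cdot\mid\mathcal F]$. For $i\in B(a,2)$, the variable $S_i$ only involves $W$ on $B(a,3)$. Its conditional covariance with any $S_l$ is therefore still $\omega_{il}$.

Take $i\in B(a,2)$ and $j\in B(a,1)$ with $j\ne i$. The variable $S_j-\omega_{ij}S_i$ has covariance $\omega_{jl}-\omega_{ij}\omega_{il}$ with $S_l$, and this vanishes for $l=i$. Gaussian integration by parts in this variable, followed by (6.5), gives
$$\sum_l(\omega_{jl}-\omega_{ij}\omega_{il})\,\mathbf E'\big[\Psi_{\omega_{ij}}(S_i,S_j)\,\partial_l\partial_iF\big]=\mathbf E'\big[(\chi_h(S_j)-\bar\chi_{ij})\,\partial_iF\big],$$
where $\bar\chi_{ij}=\mathbf E[\chi_h(S_j)\mid S_i]$.

Put $\bar\chi_i=\sum_{j\ne i}w(j)\omega_{ij}\bar\chi_{ij}$. By Lemma 6.4 and (b),
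$$\mathbf E'[\Delta_a^0F]=\epsilon\,\mathbf E'\Big[\sum_jw(j)\chi_h(S_j)\sum_i\omega_{ij}\,\partial_iF\Big]-\epsilon\,\mathbf E'\Big[\sum_i\bar\chi_i\,\partial_iF\Big].$$
The terms with $i=j$ in the first sum come from $b_1$.

By one more Gaussian integration by parts, the first term equals $\mathbf E'[X_aF]$, where
$$X_a=\epsilon\sum_jw(j)\big(S_j\chi_h(S_j)-\chi_h'(S_j)\big).$$
The second term equals $-\mathbf E'[\Delta_a'F]$, where $\Delta_a'$ is given by Lemma 6.4 for the pair of functions $\epsilon\sum_i\bar\chi_i\,\omega((x-i)/(\ell\delta))$ and $0$. Consequently,
$$\mathbf E_0[\Delta_a\mid Y_a,\mathcal F]=\mathbf E_0\big[X_a-\Delta_a'-(1-\Theta_a)\Delta_a^0\mid Y_a,\mathcal F\big].$$

It remains to bound these three variables in $L^2$. By (6.1), the density of $(S_j,S_{j'})$ is at most $C|j-j'|^{-1}$ for distinct $j,j'\in B(a,1)$. Hence, using $h\le\delta^2$,
$$\mathbf E_0X_a^2\le C\epsilon^2h^{-2}(h\delta^{-2}+h^2\delta^{-4})\le C\epsilon_0^2h^{2r+1}\delta^{-2}.$$
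The gap in the Fourier transform of $\chi$, together with $1-\omega_{ij}^2\ge c\delta^2\ge ch$, gives
$$|\bar\chi_{ij}|\le C\exp\Big(-\frac{1-\omega_{ij}^2}{2h^2}\Big)\le Ce^{-c/h}.$$
Thus $|\Delta_a'|\le C\epsilon h^{-C}e^{-c/h}\le C\epsilon$. Finally, $Q_a$ has moments of all orders, so that
$$\mathbf E_0\big[(1-\Theta_a)\Delta_a^0\big]^2\le C\epsilon^2h^{-8\mu-14}\,\mathbf E\big[(1+Q_a)^\mu;Q_a>h^{-2}\big]\le C\epsilon^2.$$
As $\epsilon^2\le\epsilon_0^2h^{2r+1}\delta^{-2}$, this proves (6.7), and with it the theorem. ■
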